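# The Cost of Simulated Annealing in Maximum *a Posteriori* Restoration of Multicolour Images

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We study simulated annealing for the maximum *a posteriori* (MAP) restoration of a square image with $N$ pixels, $c\ge2$ colours, a Potts prior and Bernoulli noise. The algorithm is the random scan Gibbs sampler with a non-increasing temperature schedule, chosen before the run and starting at temperature 1 or above. Let $\beta$ and $h$ be the weights of the prior and of the data in the posterior energy. The problem is trivial unless $h<4\beta$. For all $0<h<4\beta$ and every true image, each such schedule needs at least $\exp\{a(\log N)^{3/2}\}$ sweeps, with $a>0$, to return an exact MAP restoration with probability $1/2$. In the other direction, we bound the error of a geometric schedule in terms of the clusters of pixels whose MAP colour cannot be decided locally. Suppose that the sizes of these clusters have exponential tails, which we prove for large $\beta$ at every noise level with $h>0$. If $h/\beta<4$ is rational, the smallest expected fraction of pixels misclassified after $t$ sweeps of a large image, relative to the MAP restoration, is then $\exp[-\Theta\{(\log t)^{2/3}\}]$, and exact restoration takes $\exp[\Theta\{(\log N)^{3/2}\}]$ sweeps. For almost every ratio $h/\beta\le2$ the exponents become $2/5+o(1)$ and $5/2+o(1)$. The geometric schedule attains these rates.

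*Keywords*: BAYESIAN IMAGE RESTORATION; CODING; COOLING SCHEDULES; DIOPHANTINE APPROXIMATION; PROBABILISTIC ANALYSIS OF ALGORITHMS; SIMULATED ANNEALING

## 1. INTRODUCTION

When a Markov random field is used as the prior for a noisy image, the mode of the posterior distribution is called the maximum *a posteriori* (MAP) restoration. Geman and Geman (1984) proposed computing it by simulated annealing. They proved convergence when the temperature decreases logarithmically, with a constant that grows with the image. In practice the temperature is usually lowered geometrically and the algorithm is stopped after a fixed number of sweeps.

The output can be checked when the exact answer is known. Greig *et al.* (1989) obtained it for two colours from a minimum cut, and found that annealing may be far from it. Ferrari *et al.* (1995) treated several colours by coding each colour against all the others, an idea developed further by Kovtun (2003). Their method certifies the MAP colour of some pixels and leaves the rest as question-marks (?s), which in most of their experiments formed small clusters. They noted that the error of fast annealing schedules had no rigorous analysis, and they measured it. In their Table 1 a geometric schedule misclassifies between 1.1% and 14.1% of the pixels, relative to the exact MAP restoration.

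This paper is about that error. We ask how quickly it decreases with the number $t$ of sweeps, whether another cooling schedule could do much better, and how long exact restoration of $N$ pixels takes. The data are random, and the bounds must be uniform in $N$.

Let $\beta$ and $h$ be the weights of the prior and of the data in the posterior energy. Our lower bound holds throughout the non-trivial range $0<h<4\beta$, for every true image. Any cooling schedule that starts at temperature 1 or above misclassifies an expected fraction at least $\exp\{-C(\log t)^{2/3}\}$ of a large image. It needs at least $\exp\{a(\log N)^{3/2}\}$ sweeps for exact restoration. Such annealing is therefore not a polynomial time method on typical data, even for two colours, where the minimum cut is.

Our upper bound concerns the schedule that cools geometrically from temperature 1 to $1/t$. It applies to arbitrary data and involves only the number of pixels in large ?-clusters, for a local version of the ?s. We prove that the cluster sizes have exponential tails when $\beta$ is large. Whenever they do, the two bounds determine the following optimal rates.

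| Ratio $h/\beta$ | Misclassified fraction after $t$ sweeps | Sweeps for exact restoration |
|---|---|---|
| rational, less than 4 | $\exp[-\Theta\{(\log t)^{2/3}\}]$ | $\exp[\Theta\{(\log N)^{3/2}\}]$ |
| almost every value up to 2 | $\exp\{-(\log t)^{2/5+o(1)}\}$ | $\exp\{(\log N)^{5/2+o(1)}\}$ |

The dependence on arithmetic has a simple explanation. A patch of $n$ pixels displays any prescribed data with probability at least $e^{-Cn}$. Suitable data admit two competing restorations, separated by an energy barrier of order $\sqrt n$ and differing in energy by a small amount $\delta$. To choose correctly with probability $1-e^{-n}$, annealing must cross the barrier at an inverse temperature of order $n/\delta$. The logarithm of the time required is of order $n^{3/2}/\delta$. Since $\delta$ has the form $p\beta+qh$ with integers of order $n$, its smallest value depends on how well $h/\beta$ is approximated by rationals.

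For a fixed energy function and $t\to\infty$ annealing is well understood. Hajek (1988) characterized the convergent schedules, and Holley and Stroock (1988) gave a functional analytic treatment. Catoni (1992) found the optimal power of $t$ in the error probability and showed that suitable geometric schedules nearly attain it. The power and the constants depend on the energy function, so these results do not give rates uniform in $N$. The competition between barriers and small energy differences in a large disordered system was described heuristically by Huse and Fisher (1986). The effect of rare regions at fixed temperature was analysed by Cesi *et al.* (1997). Lower bounds on running time are known for specially constructed instances (Sasaki and Hajek, 1988; Chen *et al.*, 2023). There are also results for random instances with restricted schedules (Jerrum, 1992; Manthey and van Rhijn, 2022). We know of no earlier matching bounds, over all cooling schedules, for random image data.

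Several tools are borrowed. Both the coding and the planting of a pattern in disjoint boxes come from Ferrari *et al.* (1995). We apply the coding to the dynamics, in the manner of a bounding chain (Huber, 2004). The upper bound uses the free energy method of Holley (1971), recently applied to slowly mixing chains by Liu *et al.* (2024), and a path argument of Berger *et al.* (2005).

Section 2 describes the model and proves the lower bound. Section 3 bounds the error by means of the ?s. Section 4 estimates the ?-clusters and derives the optimal rates. Section 5 discusses other schedules and the limits of the results.

## 2. SIMULATED ANNEALING FOR POTTS MODELS CORRUPTED BY NOISE

### 2.1. *Model*

Let $\Lambda\subset\mathbb Z^2$ be a square of $N$ pixels and let $\Omega=\{0,\dots,c-1\}^\Lambda$, with $c\ge2$. An edge $\langle ij\rangle$ is a pair of nearest neighbours. The true image $X$ has the Potts distribution with free boundary conditions,
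$$P(X=x)\propto\exp\Big(\beta\sum_{\langle ij\rangle}1_{\{x_i=x_j\}}\Big),\qquad\beta>0 .$$
Independently at each pixel, the observation $Y_i$ equals $X_i$ with probability $1-\epsilon$ and is otherwise uniform on the remaining colours. We assume that $0<\epsilon<1-1/c$, so that $h=\log\{(c-1)(1-\epsilon)/\epsilon\}$ is positive. The MAP restorations are the maximizers of
$$L(x)=\beta\sum_{\langle ij\rangle}1_{\{x_i=x_j\}}+h\sum_i1_{\{x_i=Y_i\}}. \tag{2.1}$$
If $h\ge4\beta$ then $Y$ is one of them. Write $\Omega^*$ for the set of maximizers and put $U=\max L-L$. The *number of misclassified pixels* $d(x)$ is the Hamming distance from $x$ to $\Omega^*$.

The annealing process $\xi_s$, $s\ge0$, is the random scan Gibbs sampler. Each pixel has an independent Poisson clock of rate 1. When it rings at time $s$, the colour is redrawn from its conditional distribution under $\pi_b\propto e^{-bU}$, with $b=b(s)$. A *sweep* is a time interval $(j-1,j]$, on which $b(s)=b_j$. A *cooling schedule* is a sequence
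$$0\le b_1\le b_2\le\dots\le b_t<\infty,\qquad b_1\le1,$$
continued at the value $b_t$ after time $t$. The schedule and the initial image may depend on $Y$ in any way. Some condition like $b_1\le1$ is needed, since otherwise we could start in $\Omega^*$ and stay there. The *geometric schedule* is $b_j=t^{(j-1)/(t-1)}$.

The rates are expressed through
$$\delta(n)=\min\{|p\beta+qh|:\ p,q\in\mathbb Z,\ |p|,|q|\le n,\ p\beta+qh\ne0\},\qquad g(n)=\frac{n^{3/2}}{\delta(n)} . \tag{2.2}$$
If $h/\beta$ is rational, $\delta(n)$ is eventually constant. Otherwise $\delta(n)\le(\beta+h)/n$ by the pigeon-hole principle. For almost every ratio, $\delta(n)=n^{-1+o(1)}$ by the Borel–Cantelli lemma.

The letters $a$ and $C$ denote positive constants that may change from line to line. They depend only on $c$, $\beta$, $\epsilon$ and, from Section 3 onwards, a window size $\ell$.

### 2.2. *Coding and Traps*

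*Theorem 1.* Let $h<4\beta$ and let the true image be arbitrary, fixed or random. There is a constant $C$ with the following property. Let $n\ge1$ and $N\ge Cn$, and suppose that either

(a) $\log t\le n^{3/2}$, or

(b) $h\le2\beta$ and $\log t\le g(n)$.

Then, for every cooling schedule and initial image,
$$E\{d(\xi_t)\}\ge Ne^{-Cn},\qquad P(\xi_t\in\Omega^*)\le\exp(-Ne^{-Cn}).$$
Moreover, the probability that the process visits $\Omega^*$ during $[1,t]$ is at most $eNt\exp(-Ne^{-Cn})$.

We first code the process. Let $V$ be a set of $v$ pixels, none on the border of $\Lambda$. Put $\eta_i=1$ if $Y_i=1$ and $\eta_i=-1$ otherwise. For $A\subset V$ let $\partial A$ be the set of edges with exactly one end in $A$, and define
$$F(A)=\beta|\partial A|-h\sum_{i\in A}\eta_i+\text{constant},$$
with the constant chosen so that $\min F=0$. Let $\mu(A)=c^{-|A|}(1-1/c)^{v-|A|}$ and $w_b=\mu e^{-bF}$. The *coded process* $Z_s\subset V$ starts from the empty set and is the Gibbs sampler for the weights $w_{b(s)}$, driven by the same clocks as $\xi$.

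An update of $\xi$ at $i$ chooses colour $\alpha$ with probability proportional to $e^{bl_\alpha}$. Here $l_\alpha$ is $\beta$ times the number of neighbours of colour $\alpha$, plus $h1_{\{Y_i=\alpha\}}$. Since $l_\alpha\le4\beta+h-l_1$ for $\alpha\ne1$, colour 1 has probability at least
$$[1+(c-1)\exp\{b(4\beta+h-2l_1)\}]^{-1}.$$
This expression increases with the number of neighbours of colour 1. When we count neighbours in $Z$ instead, it is exactly the probability that the coded process includes $i$. Using one uniform variable for both updates, we obtain
$$Z_s\subset\{i:\xi_s(i)=1\}\qquad\text{for all }s. \tag{2.3}$$
Given $Y$, the coded processes in disjoint sets are independent.

*Lemma 1.* Let $\mathscr A$ be a family of subsets of $V$, containing a set $A^*$ with $F(A^*)=\Delta$. Suppose that $F\ge\Delta+\lambda$, where $\lambda>0$, on every set outside $\mathscr A$ that differs in one pixel from a member of $\mathscr A$. Then for every cooling schedule and $s\ge1$
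$$P(Z_s\in\mathscr A\mid Y)\ge\exp\{-Cv-\Delta-\Delta(\log s+Cv)/\lambda\}.$$

*Proof.* With probability $e^{-v}$ each clock in $V$ rings exactly once in the first sweep. As $b_1\le1$, both outcomes of each of these updates have probability at least $a$. Hence $P(Z_1=A)\ge e^{-Cv}\ge e^{-Cv}w_{b_1}(A)$ for all $A$. A lower bound by a multiple of $w_b$ is preserved by the dynamics at inverse temperature $b$. It is also preserved when $b$ increases, because $F\ge0$.

Put $\theta=1+\log(2evsc^v)/\lambda$ and let $s_0$ be the last time in $[1,s]$ at which $b\le\theta$. Then
$$P(Z_{s_0}=A^*)\ge e^{-Cv}c^{-v}e^{-\theta\Delta}.$$
It is enough to show that, if $s_0<s$ and $Z_{s_0}=A^*$, the process stays in $\mathscr A$ until time $s$ with probability at least $1/2$.

Let $P_r$ be the conditional law at time $r\ge s_0$ and put $G_r=P_re^{\theta F}/\mu$. For $b>\theta$ let $p=b/(b-\theta)$. Since $p\theta=(p-1)b$,
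$$\|G_r\|_{L^p(\mu)}^p=\sum_A\{P_r(A)/w_b(A)\}^p\,w_b(A).$$
By Jensen's inequality this does not increase while $b$ is constant. When $b$ increases, $p$ decreases, and the norm again cannot increase because $\mu$ is a probability. Therefore
$$\sum_AP_r(A)e^{\theta F(A)}=\|G_r\|_{L^1(\mu)}\le\|G_{s_0}\|_\infty\le c^ve^{\theta\Delta}.$$
It follows that $P_r(F\ge\Delta+\lambda)\le c^ve^{-\theta\lambda}\le1/(2evs)$.

On leaving $\mathscr A$ the process enters $\{F\ge\Delta+\lambda\}$, and with probability at least $1/e$ it then stays still for a time $1/v$. The probability of leaving by time $s$ is thus at most
$$ev\int_{s_0}^{s+1/v}P_r(F\ge\Delta+\lambda)\,dr\le\tfrac12 . \qquad\square$$

We next construct data with a high barrier and a small energy difference.

*Lemma 2.* Let $h<4\beta$. For each $n\ge1$ there are squares $K\subset V$ with $|V|\le Cn$ and a pattern of 0s and 1s on $V$ such that, whenever $Y$ displays this pattern,

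(a) every MAP restoration gives colour 1 to fewer than half of the pixels of $K$, and

(b) the family $\mathscr A=\{A:|A\cap K|>|K|/2\}$ satisfies the assumptions of lemma 1 with $\lambda=\sqrt n$ and $\Delta\le C$.

If $h\le2\beta$ the pattern can be chosen with $\Delta\le C\delta(n)$.

*Proof. Step 1: a rigid frame.* Fix an integer $k>4\beta/h$. If the data equal $\alpha$ on a $k\times k$ square, then recolouring the square with $\alpha$ strictly increases $L$, unless it already has that colour.

To see this, let $I$ be the set of pixels changed. The data term gains $h|I|$. In a row of the square that is not contained in $I$, each end belonging to $I$ starts a run of $I$ that finishes at a repaired edge. This pays for the edge leaving the square at that end. A row contained in $I$ loses at most $2\beta$, and there are at most $|I|/k$ such rows. The same holds for columns, so the net loss on edges is at most $4\beta|I|/k<h|I|$.

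Give the pixels half-integer co-ordinates $i=(i_1,i_2)$. For a multiple $M$ of 4, chosen later, let
$$V=\{|i_1|,|i_2|<M+k\},\qquad D=\{|i_1|+|i_2|\le M\},\qquad K=\{|i_1|,|i_2|<M/4\}.$$
The set $D$ is the Aztec diamond of Elkies *et al.* (1992). On $V\setminus D$ let the data be 1 where $i_1i_2>0$ and 0 elsewhere, and call the first part $V_1$.

Every pixel of $V\setminus D$ belongs to a $k\times k$ square in $V\setminus D$ with constant data. Hence $F(A)\ge F\{(A\cap D)\cup V_1\}$, and every MAP restoration agrees with the data on $V\setminus D$. Define
$$f(A)=F(A\cup V_1)-F(V_1),\qquad A\subset D.$$
Replacing all colours other than 1 by 0 in $D$ does not decrease $L$ for such a restoration. Its set of 1s in $D$ therefore minimizes $f$.

*Step 2: two balanced states.* Let $\chi_i=(-1)^{i_1+i_2+M+1}$. On the outer neighbours of $D$ we already have $\eta=\chi$. If we take $\eta=\chi$ on $D$ as well, $f$ becomes
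$$f_0(A)=\beta\,\mathrm{cut}(A)-\sum_{i\in A}\chi_i(h-\beta r_i).$$
Here $\mathrm{cut}(A)$ counts the edges between $A$ and $D\setminus A$, and $r_i$ counts the neighbours of $i$ outside $D$. Let $\mathrm{cut}_K(A)$ count the cut edges with both ends in $K$. We claim that
$$f_0(D)=0,\qquad f_0(A)\ge\gamma\,\mathrm{cut}_K(A),\qquad\gamma=\min(h,4\beta-h)/32. \tag{2.4}$$
The expression for $f_0$ is affine in $h$, so it suffices to check the values $0$, $4\beta$ and $2\beta$.

Take $h=0$. The two ends of a row of $D$ have opposite signs $\chi$. The row contributes to $f_0/\beta$ its number of cut edges, plus 1 if its positive end is in $A$, minus 1 if its negative end is in $A$. This is non-negative and vanishes for $A=D$. Columns behave in the same way.

For $h=4\beta$, cancellation along the edges inside $A$ gives $f_0/\beta=\sum(1-\chi_i)$, summed over cut edges $\langle ij\rangle$ with $i\in A$.

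For $h=2\beta$ we use edge weights $m_{ij}$ in $D$ that sum to 1 at each pixel. On the path $\{-M,\dots,M\}$, give the edge from $z\equiv M\pmod2$ to $z\pm1$ the weight $(M\mp z)/2$. These weights sum to $M$ at points congruent to $M$ and to $M+1$ at the others. An edge of $D$ projects to an edge of this path under each of the co-ordinates $i_1+i_2$ and $i_2-i_1$, which have opposite parities. Let $m_{ij}$ be the product of the two weights divided by $M(M+1)$. Then $\sum_jm_{ij}=1$, so $\sum_j(1-2m_{ij})=2-r_i$ and
$$f_0(A)/\beta=\sum\{1-\chi_i(1-2m_{ij})\},$$
again summed over cut edges. All terms are non-negative. Inside $K$ we have $1/32\le m_{ij}\le9/16$, so each term there is at least $1/16$. This proves (2.4).

*Step 3: defects.* A *defect* is a pattern $\eta$ on the infinite lattice that differs from $\chi$ at finitely many pixels. Put $\Phi=h\sum(\eta_i-\chi_i)$ and define
$$\phi^0=\min_I\Big(\beta|\partial I|-h\sum_{I}\eta_i\Big),\qquad\phi^1=\min_I\Big(\beta|\partial I|+h\sum_{I}\eta_i\Big)-\Phi ,$$
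with minima over finite sets $I$. These are the least energies of the defect in a sea of 0s and in a sea of 1s. The minima exist because $|\sum_I\chi_i|\le|\partial I|/4$ and $h<4\beta$. The same inequality gives $\phi^1=-\Phi$ if $\eta\ge\chi$. Call $u=\phi^1-\phi^0$ the *value* of the defect. Shifting the pattern by one pixel and reversing its signs gives a defect of value $-u$.

The first defect changes one negative pixel $o$ to positive. Here $\phi^1=-2h<\phi^0\le0$, so its value $u'$ is negative. If $h\le2\beta$ then $\phi^0=0$ and $u'=-2h$, because
$$\beta|\partial I|-h\sum_I\chi_i\ge2h\qquad\text{whenever }o\in I .$$
This inequality is obvious at $h=0$, so we need only check it at $h=2\beta$. Each maximal horizontal run of $I$ has two horizontal boundary edges and $\sum\chi_i\le1$, so it contributes at least 0. If $I$ meets two columns, the vertical boundary edges contribute at least $4\beta$. Otherwise $o$ is a run by itself and contributes $4\beta$.

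The second defect makes a $k\times k$ square positive. By step 1 a minimizer for $\phi^0$ contains this square. Its value is therefore $u''=-p_0\beta+q_0h$, with integers $p_0>0$ and $q_0$.

In general we use a single defect, of value $\Delta=-u'$. If $h\le2\beta$ we may instead write $\delta(n)=p\beta+qh$ with $|p|,|q|\le n$ and put
$$\Delta=2p_0\,\delta(n)=-2p\,u''-(pq_0+p_0q)\,u' .$$
In either case we have at most $Cn$ defects, of at most four fixed types, whose values add up to $\Delta>0$. Order them by taking a negative value when the current sum is positive and a positive value otherwise, as long as both signs remain. All partial sums are then bounded in modulus by $\max(|u'|,|u''|,\Delta)$, and hence by a constant $\bar u$ independent of $n$.

*Step 4: assembly.* Let $M=2JR$, with $R$ a multiple of 4. Divide $K$ into $J^2$ cells of side $R$, numbered so that consecutive cells are adjacent. Place the defects in order, one to a cell, by translations that preserve $\chi$. The remaining cells have no defect and value 0. Write $\phi^0_j$, $\phi^1_j$ and $u_j$ for the quantities of cell $j$.

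Choose the constant $R$ so that each defect, together with fixed minimizers for $\phi^0$ and $\phi^1$, fits in the central square of side $R/2$ of its cell. Require also that
$$\gamma R/4\ge2hk^2+2\bar u+1 .$$

Given $A\subset D$, call a cell *rough* if it contains at least $R/4$ cut edges, and *smooth* otherwise. In a smooth cell $j$ the indicator of $A$ is constant on more than three-quarters of the rows and of the columns. All these lines have a common value $\sigma_j\in\{0,1\}$, the *phase* of the cell. Four of them enclose the central square. Fill the rectangle that they bound with $\sigma_j$, and let $\tilde A$ be the result of doing so in all smooth cells. Put $\sigma_j=0$ for rough cells.

Let $T$ be the number of rough cells plus the number of adjacent pairs of smooth cells with different phases. More than $R/2$ cut edges join the two cells of such a pair, so $\mathrm{cut}_K(\tilde A)\ge RT/4$. A smooth cell contributes at least $\phi_j^{\sigma_j}$ to $f(A)-f_0(\tilde A)$, by the definition of these minima. A rough cell contributes at least $-2hk^2\ge\phi^0_j-2hk^2$. The sequence $\sigma_j$ changes at most $2T$ times, so summation by parts gives $\sum\sigma_ju_j\ge\sigma_{J^2}\Delta-2\bar uT$. With (2.4) we obtain
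$$f(A)\ge\sum_j\phi_j^0+T+\sigma_{J^2}\Delta . \tag{2.5}$$

The union of the minimizers for the $\phi_j^0$ has $f=\sum\phi^0_j$, which is therefore the minimum of $f$. By (2.5), for any minimizer all cells are smooth with phase 0. This proves (a).

Remove from $D$ the minimizers for the $\phi^1_j$ and add $V_1$. This gives $A^*\in\mathscr A$ with $F(A^*)=\Delta$.

A set just outside $\mathscr A$ covers exactly half of $K$, and we claim that it has $T\ge J/4$. Otherwise more than three-quarters of the rows of cells, and at least one column, would each consist of smooth cells of one phase. That phase would be common to them all, and the set or its complement would cover more than $9/16$ of $K$. So $F\ge J/4$ on such sets.

Finally choose $J\le C\sqrt n$ such that $J/4\ge\Delta+\sqrt n$ and $J^2$ exceeds the number of defects. Then (b) holds and $|V|\le Cn$. $\square$

*Proof of theorem 1.* Place at least $N/(Cn)$ disjoint copies of $V$ away from the border of $\Lambda$. Given the true image, they display the pattern of lemma 2 independently, each with probability at least $\{\epsilon/(c-1)\}^{|V|}\ge e^{-Cn}$.

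Under either assumption of the theorem we may take $\Delta\log(t+1)/\sqrt n\le Cn$. By lemma 1, for $1\le s\le t+1$, a box displaying the pattern has $Z_s\in\mathscr A$ with probability at least $e^{-Cn}$, independently of the other boxes given $Y$. When this happens, $\xi_s$ differs in that box from every MAP restoration, by (2.3) and lemma 2(a).

Thus $d(\xi_s)$ is stochastically larger than a binomial variable with at least $N/(Cn)$ trials and success probability $e^{-Cn}$. The first two bounds follow. After entering $\Omega^*$ the process stays still for a time $1/N$ with probability at least $1/e$. Integrating over $s$, as in lemma 1, gives the last bound. $\square$

Taking $n=\lfloor a\log N\rfloor$ with $a$ small makes $Ne^{-Cn}\ge\sqrt N$. Exact restoration therefore needs at least $\exp\{a(\log N)^{3/2}\}$ sweeps whenever $h<4\beta$. For every irrational ratio $h/\beta<2$ it needs at least $\exp\{a(\log N)^{5/2}\}$.

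## 3. ERROR OF THE GEOMETRIC SCHEDULE AND QUESTION-MARKS

We use a local counterpart of the ?s of Ferrari *et al.* (1995). Fix an integer $\ell\ge1$. Let the *window* $Q_i$ consist of the pixels of $\Lambda$ within distance $\ell$ of $i$, in the maximum norm. Pixel $i$ is *decided*, with colour $x_i^*$, if for every colouring outside $Q_i$ all maximizers of $L$ over the colourings of $Q_i$ have this colour at $i$. Every MAP restoration then has it too.

The other pixels are ?s, and their connected components are the *?-clusters*. Let $W_n=W_n(Y)$ be the number of pixels in ?-clusters of size greater than $n$.

*Theorem 2.* There is a constant $C$ such that, for all $\Lambda$, all data $Y$, all initial images and all $n\ge1$, the geometric schedule with $\log t\ge Cg(4n)$ satisfies
$$E\{d(\xi_t)\mid Y\}\le Ne^{-n}+W_n\log t .$$

*Proof.* Fix $Y$ and put
$$\delta=\delta(4n),\qquad b_*=\kappa n/\delta,\qquad\zeta=Ne^{-n}/\kappa ,$$
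where $\kappa$ is a large constant. In this proof $a$ and $C$ do not depend on $\kappa$. Note that $b_*\ge\kappa n/\delta(1)>n$. By the choice of the constant in the theorem, we may assume that $\log t$ exceeds any fixed multiple of $b_*\sqrt n$. Call a ?-cluster *small* if it has at most $n$ pixels.

*Step 1: the energy near $\Omega^*$.* For a ?-cluster $\Gamma$, let $U_\Gamma(x_\Gamma)$ be its energy with its neighbours coloured by $x^*$, normalized to have minimum 0. Let $\Omega^*_\Gamma$ be its zero set. Then
$$S=\log|\Omega^*|=\sum_\Gamma\log|\Omega_\Gamma^*|.$$

Let $w(x)$ count the decided pixels with $x_i\ne x_i^*$. Correcting them changes $U$ by at most $Cw(x)$ and leaves the energy $\sum U_\Gamma(x_\Gamma)$. Among these pixels we can choose at least $w(x)/(4\ell+3)^2$ whose windows are disjoint and not adjacent. Optimizing each of these windows gains at least $\delta\{4(2\ell+1)^2\}$, so $U\ge aw$. Hence
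$$a\Big(w+\sum_\Gamma U_\Gamma\Big)\le U\le Cw+\sum_\Gamma U_\Gamma . \tag{3.1}$$

On a small cluster the positive values of $U_\Gamma$ are at least $\delta$. Consequently
$$d\le w+(n/\delta)\sum_\Gamma U_\Gamma+W_n\le Cb_*U+W_n . \tag{3.2}$$
The lower bound in (3.1) also gives
$$\log\sum_xe^{-b_*U(x)/2}\le S+N(ce^{-ab_*}+c^ne^{-a\kappa n})+W_n\log c .$$
For large $\kappa$ the middle term is at most $\zeta$. By Jensen's inequality, the entropy of any law $P$ on $\Omega$ then satisfies
$$H(P)\le\tfrac12b_*P(U)+S+\zeta+CW_n , \tag{3.3}$$
where $P(U)$ denotes the mean of $U$.

*Step 2: energy and entropy.* Let $\bar U(s)$ and $H(s)$ be the mean energy and the entropy of $\xi_s$. For $s>0$ let $\psi>0$ be its density with respect to $\pi_b$, where $b=b(s)$. Write $\mathrm{var}_V$ and $\mathrm{cov}_V$ for variance and covariance under $\pi_b$ given the colours outside $V$. Differentiating the relative entropy within a sweep gives
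$$b\,\bar U'-H'=-\sigma,\qquad\sigma=\sum_i\sigma_i,\qquad\sigma_i=\pi_b\{\mathrm{cov}_i(\psi,\log\psi)\}\ge0 .$$
Divide by $b$ and integrate. Since $1/b$ does not increase, summation by parts shows that for $0<s_1<s_2$
$$\bar U(s_2)-\bar U(s_1)+\int_{s_1}^{s_2}\frac\sigma b\,ds\le\frac{\max_{[s_1,s_2]}H-H(s_1)}{b(s_1+)} . \tag{3.4}$$

The geometric schedule spends at least $(t-1)\log2/\log t-1\ge\sqrt t$ sweeps with $b_*\le b\le2b_*$. Apply (3.4) to this period, using $0\le\bar U,H\le CN$. It contains a non-integer time $s_*$ at which
$$\sigma\le Cb_*N/\sqrt t . \tag{3.5}$$
From now on $P$ is the law of $\xi_{s_*}$ and $b=b(s_*)$.

*Step 3: local equilibrium.* For a set $V$ of $v$ pixels, let $P^V$ be obtained from $P$ by redrawing $V$ from its conditional distribution under $\pi_b$. We show that, in total variation,
$$\|P-P^V\|^2\le v\,e^{16b\beta\sqrt v}\sum_{i\in V}\sigma_i . \tag{3.6}$$

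Cut the plane into vertical strips of width $\lceil\sqrt v\rceil$. Choose their position so that at most $\sqrt v$ edges of $V$ join different strips. List $V$ strip by strip, and row by row within each strip. At most $4\sqrt v$ edges join any initial segment of the list to the rest of $V$.

Fix the colours outside $V$ and let $\pi$ be the conditional law on $V$. Join two colourings $x$ and $y$ by changing their pixels in the listed order, through $z^0=x,\dots,z^v=y$. For any function $G$,
$$\mathrm{var}_V(G)\le\frac v2\sum_{j}\sum_{x,y}\pi(x)\pi(y)\{G(z^{j-1})-G(z^j)\}^2 .$$
Exchanging the first $j-1$ co-ordinates of $x$ and $y$ is a bijection of pairs. It turns $x$ into $z^{j-1}$ and changes $\pi(x)\pi(y)$ by a factor at most $e^{8b\beta\sqrt v}$. Also, the marginal probability of a colour at pixel $j$ is at most $e^{8b\beta}$ times its probability given any colouring of the other pixels. Hence
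$$\mathrm{var}_V(G)\le v\,e^{16b\beta\sqrt v}\sum_{j\in V}\pi\{\mathrm{var}_j(G)\}.$$
Take $G=\sqrt\psi$. We have $4\,\mathrm{var}_j(\sqrt\psi)\le\mathrm{cov}_j(\psi,\log\psi)$, and the Cauchy–Schwarz inequality gives $\|P-P^V\|^2\le2\pi_b\{\mathrm{var}_V(\sqrt\psi)\}$. This proves (3.6).

*Step 4: the free energy at time $s_*$.* A *piece* is a small ?-cluster or a single decided pixel. For a piece $\Gamma$, let $V(\Gamma)$ consist of the pixels within distance $\ell+1$ of it. These sets have at most $Cn$ pixels, and each pixel belongs to at most $C$ of them. By (3.5), (3.6) and the size of $t$,
$$\sum_\Gamma\|P-P^{V(\Gamma)}\|^2\le Cn\,e^{Cb_*\sqrt n}\,b_*N/\sqrt t\le Ne^{-2b_*} .$$

Let $\pi_\Gamma\propto e^{-bU_\Gamma}$ for a cluster, and let $\pi_\Gamma$ be the point mass at $x_i^*$ for a decided pixel $i$. Let $r_\Gamma$ be the distance between $P$ and the law obtained from it by replacing $x_\Gamma$ with an independent sample from $\pi_\Gamma$.

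A decided pixel in or next to $\Gamma$ has its window inside $V(\Gamma)$. Under $P^{V(\Gamma)}$ it therefore has the wrong colour with probability at most $Ce^{-ab}$. When all neighbours of a cluster $\Gamma$ are right, its conditional law under $P^{V(\Gamma)}$ is $\pi_\Gamma$. Thus
$$r_\Gamma\le2\|P-P^{V(\Gamma)}\|+Cne^{-ab_*}.$$
There are at most $N$ pieces, so the Cauchy–Schwarz inequality gives $\sum\sqrt{r_\Gamma}\le C\sqrt n\,Ne^{-ab_*}$.

By Fano's inequality, two laws on at most $c^n$ points at distance $r$ have entropies within $Cn\sqrt r$ of each other. For a small cluster we also have $U_\Gamma\le Cn$ and
$$b\,\pi_\Gamma(U_\Gamma)-H(\pi_\Gamma)=-\log\sum e^{-bU_\Gamma}\le-\log|\Omega^*_\Gamma| .$$
Averaging over the colours outside $\Gamma$, we find
$$b\,P(U_\Gamma)-H(x_\Gamma\mid x_{\Lambda\setminus\Gamma})\le-\log|\Omega_\Gamma^*|+Cb_*n\sqrt{r_\Gamma}.$$

The sum of these conditional entropies is at most $H(P)$, by the chain rule. A decided pixel is wrong with probability $r_\Gamma$. The large clusters contribute at most $CW_n$ to the energy and to $S$. The upper bound in (3.1) now yields, for large $\kappa$,
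$$b\,\bar U(s_*)-H(s_*)\le-S+Cb_*^{5/2}Ne^{-ab_*}+Cb_*W_n\le-S+\zeta+Cb_*W_n . \tag{3.7}$$

*Step 5: the remaining sweeps.* Let $U_{\max}$ be the maximum of $\bar U$ on $[s_*,t]$. Combining (3.4), (3.3) and (3.7),
$$b\,U_{\max}\le b\,\bar U(s_*)-H(s_*)+\max_{[s_*,t]}H\le\tfrac12b_*U_{\max}+2\zeta+Cb_*W_n .$$
As $b\ge b_*$, this gives $b_*\bar U(t)\le4\zeta+Cb_*W_n$. By (3.2),
$$E\{d(\xi_t)\mid Y\}\le C\zeta+Cb_*W_n.$$
This is the required bound once $\kappa\ge C$ and $\log t\ge Cb_*$. $\square$

The proof does not require the whole image to reach equilibrium. The small ?-clusters reach it at one intermediate temperature, and inequality (3.4) limits the damage that later cooling can do. The schedule need not know this temperature. It spends a fraction of order $1/\log t$ of its time in every range $[b,2b]$.

## 4. EXPECTED NUMBER OF MISCLASSIFIED PIXELS

We now average over the Bayesian model of Section 2.1. Say that the ?s are *subcritical* if, for some $\ell$, $a$ and $C$,
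$$E(W_n)\le CNe^{-an}\qquad\text{for all }\Lambda\text{ and }n. \tag{4.1}$$

*Theorem 3.* For every $c\ge2$ and $0<\epsilon_0<1-1/c$ there is a $\beta_0$ such that the ?s are subcritical whenever $\beta\ge\beta_0$ and $\epsilon\le\epsilon_0$.

*Proof.* Write $Y_i=X_i+\omega_i\pmod c$, where the $\omega_i$ are independent of each other and of $X$. The Potts field can be coupled with the random cluster model of parameters $1-e^{-\beta}$ and $c$ so that open edges join equal colours. The closed edges of that model are stochastically dominated by independent edges of probability $ce^{-\beta}/\{1+(c-1)e^{-\beta}\}$ (Grimmett (2006), section 1.4 and theorem 3.21). For large $\beta$ we may therefore mark edges independently with probability $ce^{-\beta}$, independently of $\omega$, so that every edge with $X_i\ne X_j$ is marked.

Take $k=1$ if $\epsilon\le\beta^{-5}$, and $k=\lfloor\beta^{1/4}\rfloor$ otherwise. Divide $\Lambda$ into a grid of rectangular cells with sides between $k$ and $2k-1$. Squares $\Lambda$ of side less than $k$ affect only the constant in (4.1).

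Call a cell *good* if no marked edge touches it and 0 is the unique most frequent value of $\omega$ in it. For large $\beta$ a cell is bad with probability at most $2\beta^{-5}$. This is immediate when $k=1$. Otherwise it follows from Hoeffding's inequality, since $1-\epsilon_0>\epsilon_0/(c-1)$.

Put $r_0=\lceil\beta^2\rceil$ and $\ell=2k(r_0+1)$. Suppose that all cells within $r_0$ cells of the one containing $i$ are good. The true image has a single colour $\alpha$ on them. We claim that $i$ is decided with this colour.

Let $x$ maximize $L$ on $Q_i$ for some outside colouring, with $x_i\ne\alpha$. Call a cell *wrong* if $x$ is not identically $\alpha$ on it. Let $h_0\le h$ be the value of $h$ at $\epsilon_0$. Recolouring one of these wrong cells with $\alpha$ gains at least $h_0$ from its data and internal edges. If $x$ is constant on the cell, this is because the cell is good. If it is not constant, then $k>1$ and $h\le\log c+5\log\beta$, so the gain is at least $\beta-4k^2h\ge h_0$.

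Let $n_r$ count the wrong cells within distance $r$, so that $n_0=1$. Recolouring all of them can spoil only edges that leave the wrong cells at distance exactly $r$. By the optimality of $x$,
$$h_0n_r\le8k\beta(n_r-n_{r-1}),\qquad1\le r\le r_0 .$$
Hence $n_{r_0}\ge\{1+h_0/(8\beta^{5/4})\}^{r_0}$. For large $\beta$ this exceeds $(2r_0+1)^2$, which is impossible. The claim follows.

Group the cells into blocks of $r_0\times r_0$, truncated at the border. If a block contains a ?, there is a bad cell in it or in one of the eight surrounding blocks. The latter event has probability at most $p=18r_0^2\beta^{-5}$, which tends to 0 as $\beta\to\infty$. Such events are independent for blocks at mutual distance at least 4.

A ?-cluster of more than $n$ pixels through $i$ meets a connected set of $m=\lceil n/(2kr_0)^2\rceil$ blocks that includes the block of $i$. There are at most $16^m$ such sets, and each contains at least $m/16$ blocks at mutual distance at least 4. The probability of such a cluster is thus at most $(16p^{1/16})^m\le e^{-m}$ for large $\beta$. Summing over $i$ gives (4.1). $\square$

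When $\epsilon$ is small, $h<4\beta$ forces $\beta$ to be large. So theorem 3 covers the whole non-trivial range of $\beta$ at sufficiently low noise.

Let $\rho_N(t)$ be the infimum of $E\{d(\xi_t)\}/N$ over cooling schedules and initial images. Let $\tau_N$ be the least $t$ for which some choice of them gives $P(\xi_t\in\Omega^*)\ge1/2$. Put
$$\nu(t)=\max\{n:g(n)\le\log t\}.$$

*Theorem 4.* Assume that the ?s are subcritical. Assume also that $h\le2\beta$, or that $h<4\beta$ and $h/\beta$ is rational. Then for $t\ge C$ and $N\ge C\nu(t)$
$$e^{-C\nu(t)}\le\rho_N(t)\le e^{-a\nu(t)}\log t ,$$
and for $N\ge C$
$$g(\lfloor a\log N\rfloor)\le\log\tau_N\le g(\lceil C\log N\rceil).$$
The geometric schedule achieves both upper bounds from any initial image.

*Proof of lower bounds.* If $h/\beta$ is rational then $g(n)\le(Cn)^{3/2}$. Under either assumption on $h$, the conclusions of theorem 1 therefore hold whenever $\log t\le g(n)$, after a change of constant. For $\rho_N$ take $n=\nu(t)+1$. For $\tau_N$ take $n=\lfloor a\log N\rfloor$, with $a$ so small that $Ne^{-Cn}\ge\sqrt N$.

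*Proof of upper bounds.* Since $\delta$ does not increase,
$$g(m)\le(m/m')^{3/2}g(m')\qquad\text{for }m\le m'. \tag{4.2}$$
Theorem 2 thus applies with $n=\lfloor a\nu(t)\rfloor$ for small $a$. Averaging its conclusion and using (4.1) gives the bound on $\rho_N$.

Next take $n=\lceil C\log N\rceil$ so large that $Ne^{-n}\le1/N$ and $P(W_n>0)\le1/N$. By theorem 2, the geometric schedule with $t=\lceil\exp\{Cg(4n)\}\rceil$ ends in $\Omega^*$ with probability at least $1-2/N$. Inequality (4.2) puts this bound in the stated form. $\square$

For a rational ratio, $g(n)$ has order $n^{3/2}$ and $\nu(t)$ has order $(\log t)^{2/3}$. For almost every ratio, $g(n)=n^{5/2+o(1)}$ and $\nu(t)=(\log t)^{2/5+o(1)}$. In both cases the factor $\log t$ is absorbed in the exponent, and we obtain the table of Section 1. At a fixed noise level both behaviours occur in every interval of sufficiently large values of $\beta$.

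## 5. OTHER SCHEDULES AND MODELS

Theorem 1 also holds for a raster scan, in which each pixel is updated once per sweep in a fixed order. The coupling (2.3) is unchanged, and each single update preserves $w_b$, which is all that the two monotonicity arguments in lemma 1 need. The integrals over time are replaced by sums over at most $vt$ or $Nt$ updates. Theorem 2 has been proved only for the random scan.

Keeping the best image visited does not avoid the lower bound, and neither does restarting. For $h<4\beta$, $\log t\le a(\log N)^{3/2}$ and large $N$, theorem 1 shows that a run visits $\Omega^*$ after its first sweep with probability at most $\exp(-\sqrt N/2)$. Polynomially many such runs therefore fail with high probability. Our argument does not cover partial reheating, or temperatures chosen by watching the current image.

Two ranges of parameters remain unresolved. For irrational ratios with $2\beta<h<4\beta$, theorems 1 and 2 both apply but do not match. For moderate $\beta$, as in the experiments of Ferrari *et al.* (1995), both theorems again apply, but we have not proved that the ?s are subcritical. The small clusters that they observed suggest that this condition holds well beyond the range of theorem 3. Finally, our constants are large. The results describe growth in $t$ and $N$ and do not predict the percentages observed on a $64\times64$ image.

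## REFERENCES

Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005) Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Reltd Flds*, **131**, 311–340.

Catoni, O. (1992) Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.*, **20**, 1109–1146.

Cesi, F., Maes, C. and Martinelli, F. (1997) Relaxation of disordered magnets in the Griffiths' regime. *Communs Math. Phys.*, **188**, 135–173.

Chen, Z., Mikulincer, D., Reichman, D. and Wein, A. S. (2023) Time lower bounds for the Metropolis process and simulated annealing. *Preprint arXiv:2312.13554*.

Elkies, N., Kuperberg, G., Larsen, M. and Propp, J. (1992) Alternating-sign matrices and domino tilings (part I). *J. Alg. Combin.*, **1**, 111–132.

Ferrari, P. A., Frigessi, A. and Gonzaga de Sá, P. (1995) Fast approximate maximum *a posteriori* restoration of multicolour images. *J. R. Statist. Soc.* B, **57**, 485–500.

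Geman, S. and Geman, D. (1984) Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattn Anal. Mach. Intell.*, **6**, 721–741.

Greig, D. M., Porteous, B. T. and Seheult, A. H. (1989) Exact maximum *a posteriori* estimation for binary images. *J. R. Statist. Soc.* B, **51**, 271–279.

Grimmett, G. (2006) *The Random-cluster Model*. Berlin: Springer.

Hajek, B. (1988) Cooling schedules for optimal annealing. *Math. Ops Res.*, **13**, 311–329.

Holley, R. (1971) Free energy in a Markovian model of a lattice spin system. *Communs Math. Phys.*, **23**, 87–99.

Holley, R. and Stroock, D. (1988) Simulated annealing via Sobolev inequalities. *Communs Math. Phys.*, **115**, 553–569.

Huber, M. (2004) Perfect sampling using bounding chains. *Ann. Appl. Probab.*, **14**, 734–753.

Huse, D. A. and Fisher, D. S. (1986) Residual energies after slow cooling of disordered systems. *Phys. Rev. Lett.*, **57**, 2203–2206.

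Jerrum, M. (1992) Large cliques elude the Metropolis process. *Rand. Struct. Alg.*, **3**, 347–359.

Kovtun, I. (2003) Partial optimal labeling search for a NP-hard subclass of (max, +) problems. *Lect. Notes Comput. Sci.*, **2781**, 402–409.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024) Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *Preprint arXiv:2405.20849*.

Manthey, B. and van Rhijn, J. (2022) Towards a lower bound for the average case runtime of simulated annealing on TSP. *Preprint arXiv:2208.11444*.

Sasaki, G. H. and Hajek, B. (1988) The time complexity of maximum matching by simulated annealing. *J. Ass. Comput. Mach.*, **35**, 387–403.
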